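# Backtracking Designs for Linear Partial Monitoring: A Classification at Every Instance and Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax regret of a finite stochastic linear partial monitoring game is known to be $0$, $\tilde\Theta(n^{1/2})$, $\tilde\Theta(n^{2/3})$ or $\Omega(n)$. We refine this classification from the worst case to each parameter and each horizon, with no logarithmic slack. Call a policy *locally minimax* if its regret at every parameter is within a constant factor of the hardest three-point problem centred there. We show that such policies exist in every finite game, and give an explicit formula, up to game-dependent constants, for the least regret that any of them can have. One anytime policy attains the formula everywhere. For compact action sets in $\mathbb R^d$, the best ratio to the three-point benchmark that can be guaranteed is of order $d^2\log n$.

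## 1 Introduction

In *partial monitoring* (Rustichini, 1999), an action earns one quantity and reveals another, so the learner may have to give up reward to find the best action. We study the stochastic linear model of Lin et al. (2014) and Chaudhuri and Tewari (2016). Its finite games were classified by Kirschner, Lattimore and Krause (2020), cited below as KLK. Their theorem assigns each game the rate of its hardest parameter. They also ask for finite-time bounds that depend on the instance. We determine the rate at every instance.

**Linear Partial Monitoring.** A game consists of a compact action set $\mathcal X\subset\mathbb R^d$ and known matrices $A_x$ with $d$ rows. In round $t$ the learner plays $x_t$ and sees $A_{x_t}^\top\theta+\eta_t$, where $\theta$ is unknown and $\eta_t$ is noise. The gap of an action and the regret of a policy $\pi$ are
$$\Delta_\theta(x)=\max_{y\in\mathcal X}\langle y-x,\theta\rangle,\qquad R_n(\pi,\theta)=\mathbb E\sum_{t=1}^n\Delta_\theta(x_t).$$
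Let $\mathcal P(\mathcal C)$ be the set of actions that are optimal for some $\theta\in\mathcal C$. The game is *globally observable* if $\mathcal X-\mathcal X\subset\operatorname{span}(A_z:z\in\mathcal X)$. It is *locally observable* if this remains true with $\mathcal X$ replaced by $\mathcal P(\mathcal C)$, for every convex $\mathcal C$. For nontrivial finite games, KLK prove that the minimax regret is $\tilde\Theta(n^{1/2})$ under local observability, $\tilde\Theta(n^{2/3})$ under global observability alone, and linear otherwise.

**Local Minimax Regret.** No policy is best at every parameter, because a constant policy is perfect wherever its action is optimal. We therefore measure the difficulty of $\theta$ by a problem with three candidates. Let $\operatorname{osc}(\theta)=\max_{x,y}\langle x-y,\theta\rangle$ and $\Theta_r=\{\theta:\operatorname{osc}(\theta)\le r\}$ for $r\ge1$. Define
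$$L_n(\theta)=\sup_{v:\ \operatorname{osc}(v)\le4\max\{1,\operatorname{osc}(\theta)\}}\ \inf_\pi\ \max_{\theta'\in\{\theta-v,\,\theta,\,\theta+v\}}R_n(\pi,\theta').$$
The policy in the infimum may depend on $\theta$, $v$ and $n$. A single policy is *locally minimax* if for each $r$ there is a constant $K_r$ with $R_n(\pi,\theta)\le K_rL_n(\theta)$ for all $n$ and all $\theta\in\Theta_r$.

**The Price of Information.** In a finite, globally observable game, define the *price* of an action $y$ by
$$b_\theta(y)=\min\big\{b\ge0:\ x-x'\in\operatorname{span}(A_z:\Delta_\theta(z)\le b)\text{ whenever }\Delta_\theta(x),\Delta_\theta(x')\le\Delta_\theta(y)\big\}.$$
This is the gap one must accept in order to compare the actions that are at least as good as $y$. It is always the gap of some action. With $1/0=\infty$ and $F_n(\Delta,0)=0$, put
$$G_n(\Delta)=\min\Big\{n\Delta,\frac1\Delta\Big\},\qquad F_n(\Delta,b)=\min\Big\{nb,\ b^{1/3}n^{2/3},\ \frac b{\Delta^2}\log\Big(e+\frac{n\Delta^3}b\Big)\Big\},$$
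$$\Gamma_n(\theta)=\max_{y\in\mathcal X}\ \max\Big\{G_n(\Delta_\theta(y)),\ F_n\big(\Delta_\theta(y),b_\theta(y)\big)\Big\}.\tag{1}$$

**Our Contributions.** Our main result, Theorem 8, identifies (1) as the optimal regret at $\theta$. In every finite, globally observable game, one policy has regret $O(\Gamma_n(\theta))$ and is locally minimax. Conversely, every locally minimax policy has regret $\Omega(\Gamma_n(\theta))$ at $\theta$ itself. Both bounds are uniform over $\Theta_r$, so they cover ties and gaps that shrink with $n$. Maximizing over $\theta$ recovers the classification of KLK without its logarithmic factors. The policy needs neither the horizon nor a bound on $\theta$, and its guarantee only requires noise of bounded variance. For compact action sets we achieve regret $O(d^2\log(en)L_n(\theta))$ with a universal constant, and show that this ratio is optimal.

**Related Work.** Games with finitely many outcomes were classified by Bartók et al. (2014). Kirschner et al. (2023) extend KLK to constrained parameter sets. Di Gennaro et al. (2025) obtain the rates $n^{1/2}$ and $n^{2/3}$ in the nonstochastic linear model. These results concern the worst case.

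For a fixed instance and $n\to\infty$, optimal constants are known (Graves and Lai, 1997; Komiyama et al., 2015). Kirschner et al. (2021) combine asymptotic optimality with near-minimax regret in linear bandits, and Wagenmaker and Foster (2023) study the lower-order terms of asymptotically optimal policies. Bartók et al. (2012) and Tsuchiya et al. (2023) give gap-dependent upper bounds for finite partial monitoring. Lattimore (2018) proves finite-time instance-wise optimality for Gaussian multi-armed bandits, and Zhang et al. (2025) prove local asymptotic minimax bounds for bandits on ellipsoids.

The closest predecessor of our classification is Wu et al. (2015). For bandits with side observations, they prove finite-time lower bounds at each instance for policies with a given worst-case guarantee. One of their algorithms matches the asymptotic regime up to constants, and another matches the minimax regime up to logarithms. Our lower bounds use the same kind of change of measure.

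Three further ideas are borrowed.

- Designs that minimize the sum of the estimated gaps plus $\epsilon$, subject to a Gaussian width constraint, come from Wagenmaker et al. (2021), who note that their framework extends to partial monitoring.
- Correcting constant-confidence tests by backtracking is due to Feige et al. (1994). Vakili and Zhao (2019) use it for stochastic optimization.
- Benchmarks based on hardest subproblems go back to Donoho and Liu (1991), and their local form to Cai and Low (2015).

**Notation.** We write $V^\dagger$ for the pseudo-inverse, $\|w\|_V^2=w^\top Vw$, and $k=|\mathcal X|$. The span of a family of matrices is the span of their columns. The vector $Z$ is standard Gaussian. In results on finite games, the positive constants $c,C$ may depend on the game and on $r$, but never on $\theta$ or $n$. In Section 2.3 and Appendix B they are universal.

**Assumptions.** The map $x\mapsto A_x$ is continuous. As in Appendix A.1 of KLK, actions may be indexed by a compact set and share reward vectors. We exclude the trivial game in which all reward vectors coincide.

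Lower bounds and $L_n$ refer to standard Gaussian noise. In Section 2.2 the noise only needs conditional mean zero and conditional covariance at most the identity. In Section 2.3 it is a conditionally 1-subgaussian vector. Other known noise levels are handled by rescaling the observations. The normalization of KLK implies $\theta\in\Theta_1$.

## 2 Backtracking for Linear Partial Monitoring

For $\epsilon>0$, define the weights and the local seminorm
$$g_{\theta,\epsilon}(x)=\Delta_\theta(x)+\epsilon,\qquad\|v\|_{\theta,\epsilon}=\max_{x,y\in\mathcal X}\frac{\langle x-y,v\rangle}{g_{\theta,\epsilon}(x)+g_{\theta,\epsilon}(y)}.$$
Small perturbations preserve the weights, whereas perturbations of size one force regret. The proof is in Appendix A.1.

**Lemma 1.**

(a) If $\|v\|_{\theta,\epsilon}\le s\le1/2$, then $(1-2s)g_{\theta,\epsilon}\le g_{\theta+v,\epsilon}\le(1+2s)g_{\theta,\epsilon}$.

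(b) If $\|v\|_{\theta,\epsilon}=1$, then $\operatorname{osc}(v)\le2\operatorname{osc}(\theta)+2\epsilon$, and $\Delta_{\theta+v}(z)+\Delta_{\theta-v}(z)\ge2\epsilon$ for all $z$.

Part (b) with $\epsilon=1$ gives $L_n(\theta)\ge L_1(\theta)\ge1$.

A *design* is a nonempty sequence $D=(z_1,\dots,z_N)$ of actions. Let $V_D=\sum_iA_{z_i}A_{z_i}^\top$. From its observations $o_i$ we form the estimate $\hat\theta=V_D^\dagger\sum_iA_{z_i}o_i$. If $x-y\in\operatorname{range}(V_D)$, then
$$\langle x-y,\hat\theta-\theta\rangle=\Big\langle x-y,\ V_D^\dagger\sum_iA_{z_i}\eta_i\Big\rangle.\tag{2}$$

The policy keeps a stack of *nodes* $(\phi,\epsilon)$, where $\phi$ is an estimate and $\epsilon=2^{-\ell}$ at level $\ell\in\mathbb Z$. Initially the stack holds $(0,2^{-\ell})$ for all $\ell\le0$, with $(0,1)$ on top. An episode with top node $(\phi,\epsilon)$ has three steps.

1. Obtain a design $D$ from a design rule. Its *cost* is $Q=\sum_ig_{\phi,\epsilon}(z_i)$.
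2. Play a *greedy* action, meaning one that is optimal for $\phi$, for $\lceil Q/\epsilon\rceil$ rounds. Then play $D$ and compute $\hat\theta$ from the observations of $D$ alone.
3. If $\|\hat\theta-\phi\|_{\phi,\epsilon}\le1/8$, push $(\hat\theta,\epsilon/2)$. Otherwise pop the top node.

A design rule is *reliable* if for every $\theta$, conditionally on the history before the episode,
$$\mathbb P\big(\|\hat\theta-\theta\|_{\phi,\epsilon}>1/32\big)\le p:=3^{-16}.\tag{3}$$
The confidence level never changes, which is what avoids spurious logarithms.

### 2.1 A General Regret Bound

The *distortion* of a node $(\phi,\epsilon)$ is the least $M\ge1$ with $M^{-1}g_{\theta,\epsilon}\le g_{\phi,\epsilon}\le Mg_{\theta,\epsilon}$. Run the policy forever. Let $(\phi_j,\epsilon_j)$ be the top node in episode $j$, with level $\ell_j$, distortion $M_j$ and design cost $Q_j$.

**Lemma 2.**

(a) The sum of $g_{\phi_j,\epsilon_j}(x_t)$ over the rounds $t\le n$ of episode $j$ is at most $3\min\{n\epsilon_j,Q_j\}$. Hence $R_n\le3\,\mathbb E\sum_jM_j\min\{n\epsilon_j,Q_j\}$.

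(b) If the rule is reliable and $\theta\in\Theta_r$, then for every $\ell\in\mathbb Z$,
$$\mathbb E\sum_j\mathbf 1\{\ell_j=\ell\}M_j^7\le C_r\min\{1,4^\ell\},$$
where $C_r$ depends only on $r$.

Part (b) lets us calculate as if each level were visited once, with the correct weights. The proof in Appendix A.2 compares the stack with a biased random walk.

### 2.2 Regret Bound for Finite Games

At a node $(\phi,\epsilon)$, define for each action $y$
$$S_y=\{z:\Delta_\phi(z)\le b_\phi(y)\},\quad V_y=\sum_{z\in S_y}A_zA_z^\top,\quad\alpha_y=1+\max_{x:\,\Delta_\phi(x)\le\Delta_\phi(y)}\|x-y\|^2_{V_y^\dagger}.$$
The design has one block for each $y$. This block plays every $z\in S_y$ exactly
$$N_y=\big\lceil32^2k^2\alpha_y\big/\big(p\,g_{\phi,\epsilon}(y)^2\big)\big\rceil$$
times. There are finitely many subsets of actions, so $\alpha_y\le C$.

If $\Delta_\phi(x)\le\Delta_\phi(y)$, then $x-y\in\operatorname{range}(V_y)$ and $V_D\succeq N_yV_y$. Thus (2) has variance at most $\alpha_y/N_y$. Chebyshev's inequality and a union bound over pairs show that the rule is reliable. Denote the resulting policy by $\pi^\star$.

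**Theorem 3.** In every finite, globally observable game, $R_n(\pi^\star,\theta)\le C\,\Gamma_n(\theta)$ for all $\theta\in\Theta_r$ and $n\ge1$.

Prices jump when actions change order. The next lemma replaces continuity.

**Lemma 4.** For all $\theta,\phi$ and $y$ there is an action $y'$ with
$$\Delta_\phi(y')\le\Delta_\phi(y)\quad\text{and}\quad b_\phi(y)\le\max\{\Delta_\phi(z):\Delta_\theta(z)\le b_\theta(y')\}.$$

*Proof.* Let $y'$ maximize $\Delta_\theta$ over $Y=\{x:\Delta_\phi(x)\le\Delta_\phi(y)\}$. Then $Y-Y\subset\operatorname{span}(A_z:\Delta_\theta(z)\le b_\theta(y'))$. ∎

*Proof of Theorem 3.* Write $\Delta_y=\Delta_\theta(y)$ and $b_y=b_\theta(y)$. Consider an episode at a node $(\phi,\epsilon)$ with weights $g$ and distortion $M$.

If $\epsilon>1$, the design has at most $C$ rounds and $g\le2rM\epsilon$. The episode therefore has at most $CM$ rounds. By Lemma 2(b), all such episodes together have expected regret at most $C\operatorname{osc}(\theta)$. This suffices, since $\operatorname{osc}(\theta)\le r^2G_n(\operatorname{osc}(\theta))\le r^2\Gamma_n(\theta)$.

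Now let $\epsilon\le1$. For each $y$, take $y'$ from Lemma 4. Then $\Delta_{y'}+\epsilon\le\min\{Mg(y),2r\}$, and
$$N_y\le C\min\Big\{\frac1{\epsilon^2},\frac{M^2}{(\Delta_{y'}+\epsilon)^2}\Big\},\qquad g(z)\le M(b_{y'}+\epsilon)\quad\text{for }z\in S_y.$$
Call the block of $y$ *expensive* if $b_{y'}>\epsilon$. The expensive blocks have total cost
$$Q'\le CM^3\sum_{y:\,b_y>\epsilon}\frac{b_y}{(\Delta_y+\epsilon)^2}.$$
The other blocks have at most $C/\epsilon^2$ rounds, each of weight at most $2M\epsilon$. We split the episode into two groups of rounds.

The first group consists of the expensive blocks and $\lfloor Q'/\epsilon\rfloor$ greedy rounds. Its total weight is at most $2Q'$. By Lemma 2(a), its regret up to time $n$ is at most $3M\min\{n\epsilon,Q'\}$. By Lemma 2(b), the expected total over all episodes is at most
$$C\sum_y\ \sum_{\epsilon=2^{-\ell}<b_y}\min\Big\{n\epsilon,\frac{b_y}{(\Delta_y+\epsilon)^2}\Big\}\le C\sum_yF_n(\Delta_y,b_y).$$
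The last step is the summation in Appendix A.3.

The second group consists of the remaining rounds. There are at most $CM/\epsilon^2$ of them, and each plays an action with $\Delta_z\le2M^2\epsilon$. An action $z$ with $\Delta_z>0$ is therefore played in this group at most
$$CM\epsilon^{-2}\,\mathbf 1\{\Delta_z\le2M^2\epsilon\}\le CM^7\min\{\epsilon^{-2},\epsilon\Delta_z^{-3}\}$$
times. Lemma 2(b) and two geometric series bound the expected total by $C/\Delta_z^2$. The number of plays up to time $n$ is also at most $n$. Hence $z$ contributes at most $CG_n(\Delta_z)$. ∎

### 2.3 Regret Bound for Compact Action Sets

The *width* of a design at $(\theta,\epsilon)$ is $\mathbb E\|(V_D^\dagger)^{1/2}Z\|_{\theta,\epsilon}$ if $\mathcal X-\mathcal X\subset\operatorname{range}(V_D)$, and infinite otherwise. Repeating the design $N$ times divides its width by $\sqrt N$. Let $Q_\theta(\epsilon)$ be the infimum of $\sum_ig_{\theta,\epsilon}(z_i)$ over designs of width at most one.

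At a node $(\phi,\epsilon)$, choose a design of width at most one and cost at most $16Q_\phi(\epsilon)$, and repeat it $N_0$ times. The slack permits a measurable choice (Appendix B.1).

For reliability we use Talagrand's comparison inequality (Vershynin, 2018, Corollary 8.6.3). It says that a centred process $(X_w)_{w\in T}$ with $T\subset\mathbb R^d$ and $\|w-w'\|$-subgaussian increments satisfies $\mathbb E\sup_TX_w\le C\,\mathbb E\sup_T\langle w,Z\rangle$. Applied to (2), it gives $\mathbb E\|\hat\theta-\theta\|_{\phi,\epsilon}\le C/\sqrt{N_0}$. By Markov's inequality, a universal $N_0$ ensures (3).

Let $\kappa=\min\{d,4\log k\}$, so that $\kappa=d$ for infinite games.

**Theorem 5.** In every globally observable game, for all $\theta\in\Theta_1$ and $n\ge1$, this policy satisfies
$$R_n\le C\sum_{\ell\ge0}\min\{n2^{-\ell},Q_\theta(2^{-\ell})\}\le C'd\kappa\sum_{j=0}^{\lceil\log_2n\rceil}L_{\min\{2^j,n\}}(\theta).$$
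In particular, $R_n\le C''d\kappa\log(en)L_n(\theta)$.

If $L_t(\theta)\le Kt^a$ for all $t\le n$ and some $a>0$, the last sum is geometric and no logarithm is lost. The main step turns good three-point policies into a cheap design, and is proved in Appendix B.2.

**Lemma 6.** If $\epsilon\le1$ and $m\epsilon>9L_m(\theta)$, then $Q_\theta(\epsilon)\le640\,d\kappa L_m(\theta)$.

*Proof of Theorem 5.* At a node of distortion $M$, repeating a design $\lceil M^2\rceil$ times shows that $Q_\phi(\epsilon)\le M\lceil M^2\rceil Q_\theta(\epsilon)$. For $\epsilon\ge1$ we have $g_{\theta,1}\le g_{\theta,\epsilon}\le\epsilon g_{\theta,1}$, and so $Q_\theta(\epsilon)\le\epsilon Q_\theta(1)$. Lemma 2 now gives the first inequality.

The scales $\epsilon=2^{-\ell}$ with $n\epsilon\le9L_n$ contribute at most $18L_n$ to the sum. For any other scale, let $m$ be the first of the horizons $\min\{2^j,n\}$ with $m\epsilon>9L_m$. Since $L_1\ge1$, we have $m>1$. Minimality and the monotonicity of $L_m$ in $m$ give $m\epsilon\le18L_m$. Each horizon is thus assigned at most one scale, and Lemma 6 applies. ∎

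The factor $d^2\log n$ cannot be reduced. The proof is in Appendix B.3.

**Theorem 7.** For each $d\ge2$ there is a compact, globally observable game with the following property. For every policy $\pi$ and every $n\ge d^3$, some $\theta\in\Theta_1$ has $R_n(\pi,\theta)\ge c\,d^2\log(en)L_n(\theta)$.

## 3 Classification of Finite Games

By Theorem 7, an infinite game need not have a locally minimax policy. A finite game always has one, and in the observable case $\pi^\star$ is the best of them at all parameters at once.

**Theorem 8.** Consider a finite game with Gaussian noise. If it is not globally observable, then $L_n(\theta)\ge n$ for all $\theta$. Otherwise the following hold for every $r\ge1$.

(i) For all $\theta\in\Theta_r$ and $n\ge1$,
$$R_n(\pi^\star,\theta)\le C\,\Gamma_n(\theta)\qquad\text{and}\qquad c\,\Gamma_n(\theta)\le L_n(\theta)\le C\big(\Gamma_n(\theta)+\sqrt n\big).$$
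In particular, $\pi^\star$ is locally minimax.

(ii) Suppose that $R_m(\pi,\theta')\le K(\Gamma_m(\theta')+\sqrt m)$ for all $m$ and all $\theta'\in\Theta_{5r}$. By (i), every locally minimax policy satisfies this for some $K$. Then
$$R_n(\pi,\theta)\ge c_K\Gamma_n(\theta)\qquad\text{for all }\theta\in\Theta_r\text{ and }n\ge n_0,$$
where $c_K>0$ and $n_0$ depend only on the game, $r$ and $K$.

Consequently, $R_n(\pi^\star,\theta)=\Theta(\Gamma_n(\theta))$ uniformly over $\theta\in\Theta_r$ and $n\ge n_0$.

The worst case and the fixed instance are two special cases.

**Corollary 9.** Consider a finite, globally observable game with Gaussian noise.

(a) The minimax regret over $\|\theta\|\le1$ is $\Theta(n^{1/2})$ if the game is locally observable and $\Theta(n^{2/3})$ otherwise. The policy $\pi^\star$ attains these rates.

(b) Fix $\theta$ with $\operatorname{osc}(\theta)>0$. Let $P$ be its set of optimal actions and $S=\operatorname{span}(A_z:z\in P)$. As $n\to\infty$,
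$$R_n(\pi^\star,\theta)=\begin{cases}\Theta(1)&\text{if }\mathcal X-\mathcal X\subset S,\\ \Theta(\log n)&\text{if }P-P\subset S\text{ but }\mathcal X-\mathcal X\not\subset S,\\ \Theta(n^{2/3})&\text{if }P-P\not\subset S.\end{cases}$$
No locally minimax policy has regret of smaller order.

In a locally observable game, Theorem 8(ii) covers every anytime policy with the minimax rate $\sqrt n$ on $\Theta_{5r}$. None of these policies beats $\pi^\star$ by more than a constant factor anywhere in $\Theta_r$ once $n\ge n_0$. The proofs are in Appendices C and D.

## 4 Applications and Extensions

**Full Information.** All prices vanish, so $\Gamma_n(\theta)=\max_yG_n(\Delta_\theta(y))$.

**Multi-Armed Bandits.** Here $b_\theta(y)=\Delta_\theta(y)$. Formula (1) has the familiar order $\max_y\min\{n\Delta_y,\Delta_y^{-1}\log(e+n\Delta_y^2)\}$.

**Feedback Graphs.** Suppose that each arm reveals the means of a known set of arms, and let $\beta(x)$ be the least gap of an arm that reveals $x$. Then $b_\theta(y)=\max\{\beta(x):\Delta_\theta(x)\le\Delta_\theta(y)\}$, except that a unique optimal arm has price zero. One policy therefore covers both regimes of Wu et al. (2015), and the transition between them, up to graph-dependent constants.

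**Costly Measurements.** Take three arms, of which only the third gives feedback, and let it reveal all of $\theta$. Suppose that the gaps are $0$, $n^{-\sigma}$ and $n^{-\tau}$, where $0\le\tau\le\min\{\sigma,1/2\}$. The optimal regret is $\Theta(n^{(2-\tau)/3})$ if $3\sigma\ge1+\tau$, and $\Theta(n^{2\sigma-\tau}\log n)$ otherwise. Thus one hard game contains every exponent in $[0,2/3]$.

## 5 Discussion

Two numbers per action, its gap and its price, determine the optimal regret of a finite game at every instance and horizon. The counts $N_y$ used by $\pi^\star$ require only sorting and linear algebra.

The constants are large. For finite games they depend on the number of actions and on the conditioning of the matrices $A_x$, and we do not obtain the exact asymptotic constant of Graves and Lai (1997). We make no claim about the computational cost of the design rule for compact action sets. We also do not know whether some form of information directed sampling attains (1).

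## References

- G. Bartók, D. Foster, D. Pál, A. Rakhlin, C. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- G. Bartók, N. Zolghadr, C. Szepesvári. An adaptive algorithm for finite stochastic partial monitoring. *ICML*, 2012.
- T. Cai, M. Low. A framework for estimation of convex functions. *Statistica Sinica*, 2015.
- S. Chaudhuri, A. Tewari. Phased exploration with greedy exploitation in stochastic combinatorial partial monitoring games. *NeurIPS*, 2016.
- F. Di Gennaro, K. Eldowa, N. Cesa-Bianchi. Instance-dependent regret bounds for nonstochastic linear partial monitoring. arXiv:2510.19158, 2025.
- D. Donoho, R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
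- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- J. Kirschner, T. Lattimore, A. Krause. Information directed sampling for linear partial monitoring. *COLT*, 2020.
- J. Kirschner, T. Lattimore, A. Krause. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *JMLR*, 2023.
- J. Kirschner, T. Lattimore, C. Vernade, C. Szepesvári. Asymptotically optimal information-directed sampling. *COLT*, 2021.
- J. Komiyama, J. Honda, H. Nakagawa. Regret lower bound and optimal algorithm in finite stochastic partial monitoring. *NeurIPS*, 2015.
- T. Lattimore. Refining the confidence level for optimistic bandit strategies. *JMLR*, 2018.
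- T. Lin, B. Abrahao, R. Kleinberg, J. Lui, W. Chen. Combinatorial partial monitoring game with linear feedback and its applications. *ICML*, 2014.
- A. Rustichini. Minimizing regret: the general case. *Games Econ. Behav.*, 1999.
- T. Tsuchiya, S. Ito, J. Honda. Best-of-both-worlds algorithms for partial monitoring. *ALT*, 2023.
- S. Vakili, Q. Zhao. A random walk approach to first-order stochastic convex optimization. *ISIT*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
- Y. Wu, A. György, C. Szepesvári. Online learning with Gaussian payoffs and side observations. *NeurIPS*, 2015.
- R. Zhang, H. Hadiji, R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. arXiv:2502.17175, 2025.

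## Appendix A. Additional Lemmas and Proofs

### A.1 Proof of Lemma 1

Write $\Delta=\Delta_\theta$. For (a), use
$$\langle y-x,\theta+v\rangle=\Delta(x)-\Delta(y)+\langle y-x,v\rangle,\qquad|\langle y-x,v\rangle|\le s(\Delta(x)+\Delta(y)+2\epsilon).$$
Maximizing over $y$ gives $\Delta_{\theta+v}(x)\le(1+s)\Delta(x)+2s\epsilon$. Choosing $y$ optimal for $\theta$ gives $\Delta_{\theta+v}(x)\ge(1-s)\Delta(x)-2s\epsilon$. Add $\epsilon$ to both.

For (b), the bound on $\operatorname{osc}(v)$ follows from $g_{\theta,\epsilon}\le\operatorname{osc}(\theta)+\epsilon$. If $x,y$ attain the maximum defining $\|v\|_{\theta,\epsilon}$, then
$$\Delta_{\theta+v}(z)+\Delta_{\theta-v}(z)\ge\langle x-z,\theta+v\rangle+\langle y-z,\theta-v\rangle=2\Delta(z)+2\epsilon.\qquad∎$$

### A.2 Proof of Lemma 2

For (a), the whole episode has weight at most $2Q_j+\epsilon_j\le3Q_j$. Its greedy rounds up to time $n$ have weight at most $n\epsilon_j$. Its design starts by time $n$ only if $Q_j\le n\epsilon_j$. Finally, $\Delta_\theta\le M_jg_{\phi_j,\epsilon_j}$.

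For (b), let $\mathcal G_j$ be the history before episode $j$. Call an episode *good* if the event in (3) fails. Call a node *accurate* if $\|\theta-\phi\|_{\phi,\epsilon}\le3/32$.

*Step 1: single episodes.* Suppose that a node with weights $g'$ lies directly above a node with weights $g$. Then $\frac38g\le g'\le\frac54g$. For pushed nodes this follows from Lemma 1(a), and for initial nodes $g'=g/2$.

A node pushed in a good episode is accurate, since $\frac83\cdot\frac1{32}\le\frac3{32}$. A good episode never pops an accurate node, since $\frac3{32}+\frac1{32}=\frac18$. Accurate nodes have distortion at most 2 by Lemma 1(a), and moving up one level multiplies the distortion by at most 3. Hence
$$M_j\le2\cdot3^{U_j},\tag{4}$$
where $U_j$ is the number of consecutive inaccurate nodes on top of the stack at the start of episode $j$.

*Step 2: a potential.* Since $\|\theta\|_{0,\epsilon}=\operatorname{osc}(\theta)/(2\epsilon)$, the inaccurate initial nodes are the top $u_0$ ones, for some $u_0\le4+\log_2r$. Let $B_j$ count all inaccurate nodes in the stack, and put $\Phi_j=\ell_j-2B_j$. Then $\Phi_1=-2u_0$. Each episode changes $\Phi$ by $\pm1$, and by Step 1 a good episode increases it.

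With $\lambda=3^8$ we get $\mathbb E[\lambda^{\Phi_j-\Phi_{j+1}}\mid\mathcal G_j]\le\lambda^{-1}+p\lambda=2/\lambda$. By Markov's inequality, for every $i$ and every integer $u$,
$$\sum_{j\ge i}\mathbb P(\Phi_j\le\Phi_i-u\mid\mathcal G_i)\le\lambda^{-u}\sum_{t\ge0}(2/\lambda)^t\le\tfrac32\lambda^{-u}.\tag{5}$$

*Step 3: accurate visits.* Suppose that episode $i$ starts at an accurate node of level $\ell$. Take $u=0$ in (5) and remove the term $j=i$. With conditional probability at least $1/2$, we have $\Phi_j>\Phi_i$ for all $j>i$.

On this event episode $i$ pushes, because popping an accurate node lowers $\Phi$. A first return to level $\ell$ would restore the stack of episode $i$, so there is no return. Only one visit can be the last. The expected number of episodes that start at an accurate node of level $\ell$ is therefore at most 2.

*Step 4: all visits.* Suppose that $\ell_j=\ell$ and $U_j=u$, and consider the accurate node at level $\ell-u$ of the stack. If it was on top at the start of some episode $i\le j$, then $\Phi_j=\Phi_i-u$. Otherwise both it and the node above it are initial. Its level is then $-u_0$, and $\Phi_j=\Phi_1-(u-u_0)$. By (5) and Step 3,
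$$\mathbb E\,\#\{j:\ell_j=\ell,\ U_j=u\}\le\tfrac32(2+\lambda^{u_0})\lambda^{-u}.$$
We also have $\Phi_j\le\ell-u$, so (5) with $i=1$ bounds the same expectation by $\frac32\lambda^{2u_0+\ell-u}$. Use the first bound for $\ell\ge0$ and the second for $\ell<0$. The claim follows from (4), because $\sum_u3^{7u}\lambda^{-u}<\infty$. ∎

### A.3 Properties of $F_n$

The derivative of $\log\log(e+w)$ with respect to $\log w$ lies in $[0,1/2]$, since $\log(e+w)\ge1+w/(e+w)$. Thus $F_n(\Delta,b)$ is nondecreasing in $n$ and $b$, and nonincreasing in $\Delta$. Also, $F_n(\Delta/2,2b)\le8F_n(\Delta,b)$.

The proof of Theorem 3 used
$$\sum_{\epsilon=2^{-\ell}<b}\min\Big\{n\epsilon,\frac b{(\Delta+\epsilon)^2}\Big\}\le CF_n(\Delta,b).$$
Bounding each term by $n\epsilon$ gives $2nb$. Splitting at $\epsilon=(b/n)^{1/3}$ gives $Cb^{1/3}n^{2/3}$. For $\Delta>0$, the terms with $\epsilon>\Delta$ or $\epsilon<b/(n\Delta^2)$ sum to at most $Cb/\Delta^2$. There are at most $C\log(e+n\Delta^3/b)$ other terms, each at most $b/\Delta^2$.

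### A.4 Change of Measure

Let $\mathbb P_\theta$ be the law of the first $m$ rounds under a policy $\pi$. The chain rule gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\tfrac12\mathbb E_\theta\sum_{t\le m}\|A_{x_t}^\top(\theta-\theta')\|^2.\tag{6}$$
By data processing, and since binary entropy is at most $\log2$,
$$\mathbb P_\theta(E)\ge\tfrac12\quad\Longrightarrow\quad\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta'})\ge\tfrac12\log\frac1{4\mathbb P_{\theta'}(E)}.\tag{7}$$

**Lemma 10.** If $\|v\|_{\theta,\epsilon}=1$, there are $\theta'\in\{\theta\pm v\}$ and an event $E$ with $\mathbb P_\theta(E)\ge1/2$ and $\mathbb P_{\theta'}(E)\le R_m(\pi,\theta')/(m\epsilon)$.

*Proof.* By Lemma 1(b), the two events $\{\sum_{t\le m}\Delta_{\theta\pm v}(x_t)\ge m\epsilon\}$ cover the sample space. Take the more likely one under $\theta$ and apply Markov's inequality. ∎

## Appendix B. Compact Action Sets

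### B.1 Measurability

For each scale $\epsilon$, partition $\mathbb R^d$ into countably many Borel cells of $\operatorname{osc}$-diameter at most $\epsilon/4$. The weights of two points in a cell agree up to a factor $5/4$. For a representative $\phi'$, choose a design of width at most one and cost at most $2Q_{\phi'}(\epsilon)$, and repeat it twice. At every $\phi$ in the cell, the result has width at most one and cost at most $5Q_{\phi'}(\epsilon)\le16Q_\phi(\epsilon)$.

### B.2 Proof of Lemma 6

Write $g=g_{\theta,\epsilon}$, and fix $L>L_m(\theta)$ with $m\epsilon\ge9L$. Let $t=\lceil8L/\epsilon\rceil$. Since $L\ge1\ge\epsilon$, we have $t\epsilon\le9L$ and $t\le m$.

*One direction.* Let $\|v\|_{\theta,\epsilon}=1$. By Lemma 1(b), $v$ is allowed in the definition of $L_m$. Take a policy with regret at most $L$ at $\theta$ and $\theta\pm v$. At horizon $t$, Lemma 10 gives $\theta'$ and $E$ with $\mathbb P_\theta(E)\ge1/2$ and $\mathbb P_{\theta'}(E)\le1/8$. Put
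$$I=\mathbb E_\theta\sum_{i\le t}\min\{1,\|A_{x_i}^\top v\|^2\}.$$
Stop the interaction when an action with $\|A_x^\top v\|>1$ is first chosen, before its observation arrives. Under $\theta$ this happens with probability at most $I$. The relative entropy between the stopped laws is at most $I/2$.

Apply Pinsker's inequality to the event that $E$ occurs without stopping. It gives $3/8-I\le\sqrt I/2$, so $I\ge1/8$. On the other hand, $\mathbb E_\theta\sum_{i\le t}g(x_i)\le L+t\epsilon\le10L$. Hence some action $z$ satisfies
$$g(z)\le80L\min\{1,\|A_z^\top v\|^2\}.\tag{8}$$

*All directions.* Consider the compact set
$$\mathcal A=\big\{\sqrt{80L/g(z)}\,A_zw:\ g(z)\le80L,\ \|w\|\le1\big\}.$$
By (8) and homogeneity, $\max_{a\in\mathcal A}\langle a,v\rangle\ge\|v\|_{\theta,\epsilon}$ for all $v$.

We use the exchange argument of Fedorov (1972). Choose $a_1,\dots,a_{2d}\in\mathcal A$ to maximize the determinant of $W=\sum_ia_ia_i^\top$ on $\operatorname{span}(\mathcal A)$. The numbers $\|a_i\|^2_{W^\dagger}$ sum to at most $d$, so one of them is at most $1/2$. Replacing that $a_i$ by any $a\in\mathcal A$ multiplies the determinant by
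$$(1+\|a\|^2_{W^\dagger})(1-\|a_i\|^2_{W^\dagger})+(a^\top W^\dagger a_i)^2\le1.$$
Thus $\|a\|_{W^\dagger}\le1$, and $\|v\|_{\theta,\epsilon}\le\|v\|_W$ for all $v$.

Let $D$ play the action $z_i$ underlying $a_i$ exactly $\lceil80L/g(z_i)\rceil$ times. Its cost is at most $320dL$, and $V_D\succeq W$. Hence $\|\cdot\|_{\theta,\epsilon}\le\|\cdot\|_{V_D}$. This implies $\mathcal X-\mathcal X\subset\operatorname{range}(V_D)$, and that the width is at most $\mathbb E\|Z\|\le\sqrt d$.

The width is also the expected maximum of $k^2$ centred Gaussians of variance at most one, so it is at most $\sqrt{4\log k}$. Repeat $D$ exactly $\lceil\kappa\rceil\le2\kappa$ times and let $L\downarrow L_m(\theta)$. ∎

### B.3 Proof of Theorem 7

The actions are pairs $(x,a)\in\mathbb R^d\times\mathbb R^d$ with $\|x\|\le1/2$ and $\|a\|\le1$. The reward vector is $x$, and the learner observes $\langle a,\theta\rangle$ plus noise. Then $\operatorname{osc}(\theta)=\|\theta\|$, and for $\theta\ne0$,
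$$\Delta_\theta(x)\ge\tfrac14\|\theta\|\,\big\|2x-\theta/\|\theta\|\big\|^2,\quad\text{with equality if }\|x\|=\tfrac12.\tag{9}$$

*The benchmark is bounded.* Let $1/2\le\|\theta\|\le1$ and $0<\|v\|\le4$. An action that is optimal for one of $\theta,\theta\pm v$ has gap at most $80\|v\|^2$ under the others. For $\|v\|\ge1/4$ this holds because all gaps are at most 5. For $\|v\|<1/4$, (9) bounds the gap under $\theta'$ of the action optimal for $\theta''$ by $\|\theta'-\theta''\|^2/\|\theta'\|\le16\|v\|^2$.

Always measure along $v/\|v\|$, and act on the candidate nearest to the sample mean. After $t$ observations this candidate is wrong with probability at most $2e^{-t\|v\|^2/8}$. Summing over $t$ gives $L_n(\theta)\le C$.

*Every policy has large regret.* Let $\theta_1=1/2$. Draw the other coordinates independently with density proportional to $\cos^2(\pi\sqrt d\,s)$ on $|s|\le1/(2\sqrt d)$. This density has Fisher information $4\pi^2d\le40d$, and $1/2\le\|\theta\|\le1$.

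The map $f(w)=w/(2\max\{w_1,1/2\})$ is 3-Lipschitz on the unit ball, and $f(\theta/\|\theta\|)=\theta$. By (9), $\Delta_\theta(x)\ge\|f(2x)-\theta\|^2/72$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a coordinate from below by the inverse of the sum of its prior Fisher information and its expected Fisher information from the data. After $t$ rounds the latter is $I_i=\mathbb E\sum_{s\le t}a_{s,i}^2$, and $\sum_iI_i\le t$. Therefore
$$72\,\mathbb E\Delta_\theta(x_{t+1})\ge\sum_{i=2}^d\frac1{I_i+40d}\ge\frac{(d-1)^2}{t+40d^2}.$$
The Bayes regret is thus at least $cd^2\log(1+n/(40d^2))$. For $n\ge d^3$, this is at least $c'd^2\log(en)$. ∎

## Appendix C. Proof of the Classification Theorem

**Lemma 11.** In a finite, globally observable game, $L_n(\theta)\le C(\Gamma_n(\theta)+\sqrt n)$ on $\Theta_r$.

*Proof.* Fix $v$ with $\operatorname{osc}(v)\le4r$. If $\|v\|_{\theta,\epsilon}<1/4$ for all $\epsilon>0$, let $\epsilon\to0$ in Lemma 1(a). An optimal action for $\theta$ is then optimal for $\theta\pm v$, and zero regret is possible.

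Otherwise, by continuity, $\|v\|_{\theta,\epsilon}=1/4$ for some $\epsilon\le8r$. The weights of the three candidates at scale $\epsilon$ then agree up to a factor 3. There are actions $x,y$ with $\Delta_\theta(x)\le\Delta:=\Delta_\theta(y)$ and $|\langle x-y,v\rangle|\ge(\Delta+\epsilon)/4$.

Let $b=b_\theta(y)$. We can write $x-y=\sum_{z:\Delta_\theta(z)\le b}A_zw_z$. Here $\sum_z\|w_z\|\le C$, because only finitely many such representations are ever needed. Hence some $z$ has $\Delta_\theta(z)\le b$ and $\|A_z^\top v\|\ge c(\Delta+\epsilon)$.

Play $z$ for $N$ rounds, and then commit to an optimal action of the candidate nearest to the sample mean. The regret under each candidate is at most
$$C(b+\epsilon)N+Cn\epsilon\,e^{-c'N(\Delta+\epsilon)^2}.$$
Put $H=(b+\epsilon)/(\Delta+\epsilon)^2$ and $N=\lfloor\log(1+n\epsilon/H)/(c'(\Delta+\epsilon)^2)\rfloor$. Rounding costs a constant factor, since $\Delta+\epsilon\le9r$. As $w/(1+w)\le\log(1+w)$, the regret is at most $CH\log(1+n\epsilon/H)$. This expression increases with $H$.

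If $b\le\epsilon$, then $H\le2/\epsilon$, and the bound is at most $C\sqrt{Hn\epsilon}\le C\sqrt n$.

If $b>\epsilon$, the bound is at most $Cn\epsilon\le Cnb$. With $\bar\Delta=\Delta+\epsilon$, it is also at most $Cb\bar\Delta^{-2}\log(1+n\bar\Delta^3/b)\le Cb^{1/3}n^{2/3}$. So it is at most $CF_n(\bar\Delta,b)\le CF_n(\Delta,b)$. ∎

*Proof of Theorem 8.* If the game is not globally observable, some $v$ has $A_z^\top v=0$ for all $z$ and $\|v\|_{\theta,1}=1$. The three candidates induce the same law, so Lemma 1(b) gives $L_n(\theta)\ge n$.

Otherwise, the upper bounds in (i) are Theorem 3 and Lemma 11. Part (ii) follows from Lemma 13 below, since $\theta\pm v\in\Theta_{5r}$.

For the lower bound in (i), take $v$ from Lemma 13 with $K=1$. A policy with regret at most $\Gamma_n(\theta)$ at $\theta\pm v$ satisfies (10), and so has regret at least $c_1\Gamma_n(\theta)$ at $\theta$. Hence $L_n(\theta)\ge\min\{1,c_1\}\Gamma_n(\theta)$ for $n\ge n_0$. For $n<n_0$, use $\Gamma_n(\theta)\le rn_0$ and $L_n(\theta)\ge1$. ∎

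*Proof of Corollary 9.* Part (b) follows by evaluating (1). In the first case all prices vanish. In the second, the optimal actions have price zero and some suboptimal action has a positive price. In the third, an action of gap zero has a positive price.

For (a), KLK prove the lower bounds $\Omega(n^{1/2})$ and $\Omega(n^{2/3})$ in the two cases. Since $\Gamma_n\le Cn^{2/3}$ always holds, it remains to show that $\Gamma_n\le C\sqrt n$ under local observability.

Let $\Delta=\Delta_\theta(y)$ and $Y=\{x:\Delta_\theta(x)\le\Delta\}$. The parameters for which all of $Y$ is optimal form a polyhedral cone, and $\theta$ violates each of its inequalities by at most $\Delta$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation. So the cone contains some $\theta'$ with $\|\theta'-\theta\|\le C\Delta$.

Every action that is optimal for $\theta'$ has gap at most $C\Delta$ under $\theta$. Local observability with $\mathcal C=\{\theta'\}$ gives $b_\theta(y)\le C\Delta$. Finally,
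$$F_n(\Delta,C\Delta)\le C\min\{n\Delta,\ \Delta^{-1}\log(e+n\Delta^2)\}\le C\sqrt n.\qquad∎$$

## Appendix D. Lower Bounds

In this appendix the game is finite and globally observable. A change of measure only forces regret at $\theta$ if the policy must do well at the alternative. We first show that nearby alternatives are never much harder.

**Lemma 12.** Let $a\ge1$, $\operatorname{osc}(\theta'-\theta)\le as$ and $\max\{\Gamma_m(\theta),1/s\}\le B\le ms$. Then
$$B+\Gamma_m(\theta')+\sqrt m\le C_aB^{1/3}(ms)^{2/3}.$$

*Proof.* Let $T=B^{1/3}(ms)^{2/3}$. The assumptions give $s\ge m^{-1/2}$, $T\ge B$ and $T\ge s^{1/3}m^{2/3}\ge\sqrt m$. Since $G_m\le\sqrt m$, it remains to bound $F_m(\Delta',b')$, where $\Delta',b'$ are the gap and price of an action under $\theta'$. By Lemma 4, some action has gap $\Delta$ and price $b$ under $\theta$ with $\Delta\le\Delta'+as$ and $b'\le b+as$.

- If $b\le as$, then $F_m(\Delta',b')\le(2as)^{1/3}m^{2/3}\le C_aT$.
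- If $b>as$ and $\Delta\ge2as$, then $F_m(\Delta',b')\le F_m(\Delta/2,2b)\le8B$.
- If $b>as$ and $\Delta<2as$, then $b\ge m^{-1/2}$, and so $B\ge F_m(\Delta,b)\ge\min\{b^{1/3}m^{2/3},b/(2as)^2\}$. Whichever term is smaller, $F_m(\Delta',b')\le(2b)^{1/3}m^{2/3}\le C_aT$. ∎

**Lemma 13.** For all $K,r\ge1$ there are $c_K>0$ and $n_0$ with the following property. Let $\theta\in\Theta_r$, $n\ge n_0$ and $\Gamma=\Gamma_n(\theta)$. There are $m\le n$ and $v$ with $\operatorname{osc}(v)\le4\max\{1,\operatorname{osc}(\theta)\}$ such that every policy satisfying
$$R_m(\pi,\theta')\le K\big(\Gamma+\Gamma_m(\theta')+\sqrt m\big)\qquad\text{for }\theta'=\theta\pm v\tag{10}$$
has $R_n(\pi,\theta)\ge c_K\Gamma$.

*Proof.* Assume that $\Gamma>0$. Let $J\ge2$ be sufficiently large in terms of the game, $r$ and $K$, and set $n_0=\lceil rJ^3\rceil$. The constants $c,C$ below do not depend on $J$ or $K$.

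**Case 1: $\Gamma=G_n(\Delta)$ for some gap $\Delta=\Delta_\theta(y)$.** Put
$$m=\min\{n,\max\{n_0,\lceil\Delta^{-2}\rceil\}\},\qquad s=\max\{\Delta,J/\sqrt m\}.$$
Then $\Gamma\le\min\{\sqrt m,m\Delta\}$, $s\le r$ and $ms^2\le2n_0r^2$.

Let $S=\{z:\Delta_\theta(z)<\Delta\}$. The vector $-\theta$ strictly separates $y$ from $S$. Fix one separating vector for each of the finitely many separable pairs $(y,S)$. This gives $u$ with $\operatorname{osc}(u)=1$, $\|u\|\le C$ and $\langle y-z,u\rangle\ge c_0$ for all $z\in S$, where $c_0\in(0,1]$ depends only on the game.

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(\mathcal X-\mathcal X)$, on which $\operatorname{osc}$ is a norm. Set
$$\lambda=\min\{1,2s/c_0\},\qquad v=\lambda(u-\Pi\theta).$$
Then $\operatorname{osc}(v)\le1+\operatorname{osc}(\theta)$, and both $\|v\|$ and $\operatorname{osc}(v)$ are at most $Cs$. For $z\in S$,
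$$\Delta_{\theta+v}(z)\ge\langle y-z,\theta+v\rangle\ge\lambda c_0-(1-\lambda)\Delta\ge c_0s/r.$$
Apply Lemma 12 with $B=\sqrt m\ge\Gamma\ge\Gamma_m(\theta)$. By (10), for $J$ large enough,
$$R_m(\pi,\theta+v)\le CKJ^{-1/3}ms\le c_0ms/(4r).$$

Let $E$ be the event that at least $m/2$ of the first $m$ actions lie outside $S$. Markov's inequality gives $\mathbb P_{\theta+v}(E)\ge1/2$. By (6), $\mathrm{KL}(\mathbb P_{\theta+v},\mathbb P_\theta)\le Cms^2\le Cn_0$. Then (7) gives $\mathbb P_\theta(E)\ge e^{-Cn_0}/4$. Hence
$$R_n(\pi,\theta)\ge\mathbb P_\theta(E)\,m\Delta/2\ge c_K\Gamma.$$

**Case 2: $\Gamma=F_n(\Delta,b)$ for the gap and price of some action, and $\Gamma$ exceeds $G_n$ at every gap.** Since $b$ is a gap and $\Gamma\le nb$, we have $b>n^{-1/2}$. Put $m=n$ and $s=\max\{\Delta,J\Gamma/n\}$. As $\Gamma\le r^{1/3}n^{2/3}$ and $n\ge n_0$, we have $s\le\max\{1,\operatorname{osc}(\theta)\}$.

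Moreover, $1/s\le\Gamma$. If $\Delta\ge n^{-1/2}$, this follows from $\Gamma\ge G_n(\Delta)=1/\Delta$. Otherwise all three terms of $F_n(\Delta,b)$ are at least $\sqrt n$, and $s\Gamma\ge\Gamma^2/n\ge1$.

By the minimality of $b$, there are actions $x,x'$ with gaps at most $\Delta$ such that $x-x'\notin\operatorname{span}(A_z:\Delta_\theta(z)<b)$. Choose $u$ orthogonal to this span with $\langle x-x',u\rangle=1$. Only finitely many such vectors are needed, so we may assume $\|u\|\le C$.

Since $\|u\|_{\theta,s}\ge1/(4s)$, the vector $v=u/\|u\|_{\theta,s}$ has $\|v\|\le Cs$ and $\operatorname{osc}(v)\le Cs$. Lemma 1(b) gives $\operatorname{osc}(v)\le4\max\{1,\operatorname{osc}(\theta)\}$. Only actions with gap at least $b$ carry information about $v$, so (6) gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta\pm v})\le Cs^2R_n(\pi,\theta)/b.$$

By (10) and Lemma 12 with $B=\Gamma$, we have $R_n(\pi,\theta\pm v)\le CK\Gamma^{1/3}(ns)^{2/3}$. By Lemma 10 and (7), one of the two relative entropies is at least
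$$\frac12\log\frac{(ns/\Gamma)^{1/3}}{4CK}\ge\frac1{12}\log\frac{ns}\Gamma,$$
where we used $ns/\Gamma\ge J\ge(4CK)^6$. Therefore
$$R_n(\pi,\theta)\ge c\,\frac b{s^2}\log\frac{ns}\Gamma.$$

If $s=J\Gamma/n$, then $\Gamma^3\le bn^2$ gives $b/s^2\ge\Gamma/J^2$, and the claim follows.

If $s=\Delta$, let $w=n\Delta^3/b$. Since $\Gamma\le b\Delta^{-2}\log(e+w)$, we have $ns/\Gamma\ge\max\{2,w/\log(e+w)\}$. The logarithm of this maximum is at least $c\log(e+w)$. Hence $R_n(\pi,\theta)\ge cb\Delta^{-2}\log(e+w)\ge c\Gamma$. ∎
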